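# On the modulus of Lipschitz lower semicontinuity for systems of two equations that are regular only at the reference parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with solution mappings to parameterized systems of two continuous equations in $n$ unknowns. The left-hand side is calm in the parameter with constant $\ell$, uniformly in the unknown. At the reference parameter, and only there, it is also assumed to be Lipschitz with constant $L$ and metrically regular with constant $\kappa$. The calmness modulus of the solution mapping is then at most $\kappa\ell$. It is shown that the modulus of Lipschitz lower semicontinuity can be exponentially larger. For $n\ge 11$, its worst value over the systems with $L\kappa\le\Gamma$ is at least $(c\Gamma/n^3)^{n-10}\kappa\ell$, where $c>0$ is an absolute constant. It is also at most $16\pi n(5\Gamma)^{n-1}\kappa\ell$, so the exponent of $\Gamma$ is determined up to an additive constant. The same bounds govern the worst growth of the optimal value in problems with two such equality constraints.

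## 0 Introduction

An equation that depends on a parameter is usually understood well at one value of that parameter. An implicit function theorem carries this knowledge to nearby values. It is most useful when its nondegeneracy condition concerns the reference problem alone, and when its constants can be read from that problem.

Consider the parameterized generalized equation

$$\text{find } x \text{ such that } f(p,x)\in F(p,x), \tag{$\mathcal{GE}_p$}$$

with base $f$, field $F$ and solution mapping $G$, also called a variational system. Uderzo [12] treated two properties of $G$ at a point $(\bar p,\bar x)$ of its graph. *Calmness* says that perturbed solutions near $\bar x$ are close to unperturbed ones. *Lipschitz lower semicontinuity* says that perturbed solutions exist within distance $O(d(p,\bar p))$ of $\bar x$. He derived both from one scheme: calm dependence of the data on $p$, together with the positivity of a strict outer slope. In both cases the resulting constant is the calmness constant of the data divided by the slope.

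The two theorems differ in one respect. The condition for calmness [12, Theorem 3.1] involves only the data at $\bar p$. The condition for Lipschitz lower semicontinuity [12, Theorem 2.1] involves the data at all $p$ near $\bar p$. The present paper measures what is lost when the second condition, too, is imposed only at $\bar p$.

To make the lower bound as strong as possible, the setting is a favourable one. The field is $F\equiv\{0\}$, the unknown lies in $\mathbb R^n$, and $f(\bar p,\cdot)$ is Lipschitz with constant $L$ and metrically regular with constant $\kappa$. The base is continuous in $x$ and calm in $p$ with constant $\ell$, uniformly in $x$. For one equation, the intermediate value theorem gives the expected modulus $\kappa\ell$. The subject here is the next case, that of two equations. For $L\kappa\le\Gamma$ and $n\ge11$ the outcome is the following.

| property of $G$ | worst modulus, in units of $\kappa\ell$ |
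|---|---|
| calmness | $1$ |
| Lipschitz lower semicontinuity | between $(c\Gamma/n^3)^{n-10}$ and $16\pi n(5\Gamma)^{n-1}$ |

The lower bound is the main result. It shows that no estimate in terms of $\kappa$ and $\ell$ alone is possible, and that no estimate polynomial in $L\kappa$ holds in all dimensions. The upper bound has a short proof and serves to show that the examples are nearly the worst possible. The exact exponent is not determined, and no nontrivial lower bound is given for $n\le10$.

The known positive results need more structure. The Lyusternik–Graves theorem requires the perturbation to have a small Lipschitz constant in $x$ [6]. Arutyunov's stability theorem [2] likewise concerns a covering mapping and a mapping with a smaller Lipschitz constant. Merely continuous perturbations can be handled by Brouwer's theorem when the reference mapping is differentiable at $\bar x$, an argument that goes back to Halkin [8]. Roubal [11] handles them when the localized fibres are acyclic. For Lipschitz lower semicontinuity and the equivalent notion of semiregularity see [4, 10]. For the topology of zeros that survive uniform perturbations see [7]. These works do not give a lower bound of the present kind.

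Several devices come from the theory of Lipschitz quotient mappings [3, 5, 9], namely the lifting of curves, counting by volume, and the use of two auxiliary variables on alternating dyadic scales. The geometry of the examples is a quantitative version of the Lakes of Wada [13].

The material is arranged in five sections. Section 1 fixes the definitions, and Section 2 proves the upper bound. Section 3 shows how a mapping that is regular only after a bounded detour can be made metrically regular. Section 4 contains the construction and the lower bound. Section 5 draws the consequence for parametric optimization.

The plane is identified with $\mathbb C$, the imaginary unit being $\mathrm i$. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the maximum norm. The closed ball with centre $x$ and radius $r$ is $\mathrm B(x,r)$. Finally, $a_+=\max\{a,0\}$ and $\operatorname{dist}(x,\varnothing)=+\infty$.

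## 1 Variational analysis preliminaries

### 1.1 Lipschitzian properties and their moduli

Let $(P,d)$ be a metric space, let $G:P\to2^{\mathbb R^n}$, and let $\bar x\in G(\bar p)$. The *modulus of Lipschitz lower semicontinuity* of $G$ at $(\bar p,\bar x)$ is

$$\operatorname{liplsc}G(\bar p,\bar x)=\limsup_{p\to\bar p}\frac{\operatorname{dist}(\bar x,G(p))}{d(p,\bar p)}.$$

It is finite exactly when $G$ is Lipschitz lower semicontinuous at $(\bar p,\bar x)$.

A mapping $g:\mathbb R^n\to\mathbb C$ is *metrically regular around $\bar x$ with constant $\kappa$* if

$$\operatorname{dist}(x,g^{-1}(y))\le\kappa|g(x)-y|$$

for all $(x,y)$ near $(\bar x,g(\bar x))$.

**Definition 1.1.** Let $f:P\times\mathbb R^n\to\mathbb C$ with $f(\bar p,\bar x)=0$, and let $G(p)=\{x: f(p,x)=0\}$. The system is *admissible with constants $\ell,L,\kappa>0$* if the following hold, with respect to the Euclidean norms:

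(i) for $(p,x)$ near $(\bar p,\bar x)$, the mapping $f(p,\cdot)$ is continuous at $x$ and $|f(p,x)-f(\bar p,x)|\le\ell\,d(p,\bar p)$;

(ii) $f(\bar p,\cdot)$ is Lipschitz near $\bar x$ with constant $L$;

(iii) $f(\bar p,\cdot)$ is metrically regular around $\bar x$ with constant $\kappa$.

For $n\ge2$ and $\Gamma\ge1$, let $K_n(\Gamma)$ be the supremum of $\operatorname{liplsc}G(\bar p,\bar x)/(\kappa\ell)$ over all admissible systems with $L\kappa\le\Gamma$.

**Remark 1.1.** (i) By (iii), the strong slope of $|f(\bar p,\cdot)|$ is at least $1/\kappa$ at the points near $\bar x$ where this function is positive. An admissible system therefore satisfies all hypotheses of [12, Theorem 3.1]. It also satisfies those of [12, Theorem 2.1], once the slope condition there is restricted to $p=\bar p$.

(ii) If $x\in G(p)$ and $(p,x)$ is near $(\bar p,\bar x)$, then

$$\operatorname{dist}(x,G(\bar p))\le\kappa|f(\bar p,x)|\le\kappa\ell\,d(p,\bar p).$$

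So the calmness modulus is at most $\kappa\ell$.

(iii) For $f(p,x)=(x_1-p,x_2)$ both moduli equal $\kappa\ell=1$. In particular, $K_n(\Gamma)\ge1$.

### 1.2 Two auxiliary tools

The first tool is the lifting of curves; compare [3, Lemma 4.4].

**Lemma 1.1.** *Let $g$ be continuous near $\bar x$ and metrically regular around $\bar x$ with constant $\kappa$. Let $R>0$ be small and $|x_0-\bar x|<R$. Let $y(\cdot)$ be a $1$-Lipschitz curve that starts at $g(x_0)$ and stays in a sufficiently small neighbourhood of $g(\bar x)$. Then there is a $\kappa$-Lipschitz curve $x(\cdot)$ starting at $x_0$ with $g(x(s))=y(s)$. It is defined until $y$ ends or $|x(s)-\bar x|$ first equals $R$.*

*Proof.* Lift the points of a fine partition one after another, interpolate linearly, and pass to the limit by the Arzelà–Ascoli theorem. $\square$

The second tool is the Lovász local lemma [1, Corollary 5.1.2].

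**Lemma 1.2.** *Consider finitely many events, each of probability at most $\beta$ and each determined by some members of a family of independent random variables. Suppose that each event shares variables with fewer than $D$ others, and that $e\beta D\le1$. Then with positive probability none of the events occurs.*

## 2 An upper estimate of the modulus

**Theorem 2.1.** *For $n\ge2$ and $\Gamma\ge1$ one has $K_n(\Gamma)\le16\pi n(5\Gamma)^{n-1}$.*

*Proof.* Take an admissible system with $\bar x=0$ and $L\kappa\le\Gamma$. For $p\neq\bar p$ close to $\bar p$, put

$$g=f(\bar p,\cdot),\qquad \varepsilon=\ell\,d(p,\bar p),\qquad K=16\pi n(5\Gamma)^{n-1},\qquad R=K\kappa\varepsilon.$$

Suppose that $f(p,\cdot)$ has no zero in $\mathrm B(0,R)$. Then it has a continuous argument $\theta$ on this ball. Wherever $|g|\ge2\varepsilon$, the principal argument of $f(p,\cdot)/g$ has absolute value at most $\pi/6$.

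Lift the segment $[0,2\varepsilon]$ from the origin. Normalize $\theta$ so that $|\theta|\le\pi/6$ at the end of the lift.

For each integer $j$ with $0\le j\le J:=\lfloor K/(8\pi)\rfloor$, continue as follows. Lift $j$ turns around the circle $|y|=2\varepsilon$, and then lift the real half-line beyond $2\varepsilon$. The segment and the turns have total length at most $2\varepsilon+R/(2\kappa)<R/\kappa$, so their lift stays inside the ball. Since $|g|\le LR$ on the ball, the lift of the half-line reaches the boundary at some point $x_j$.

There $g(x_j)$ is real and $R\le\kappa(g(x_j)+4\pi j\varepsilon)$. Hence

$$g(x_j)\ge R/(2\kappa),\qquad|\theta(x_j)-2\pi j|\le\pi/6.$$

If $j\ne j'$, the segment $[x_j,x_{j'}]$ contains a point at which $\theta$ is an odd multiple of $\pi$. At that point $\operatorname{Re}g<\varepsilon$. Consequently,

$$|x_j-x_{j'}|\ge\frac2L\Big(\frac R{2\kappa}-\varepsilon\Big)\ge\frac R{2\Gamma}.$$

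The open balls of radius $R/(4\Gamma)$ about the points $x_j$ are thus disjoint, and they lie in a spherical shell. Comparing volumes gives

$$J+1\le(4\Gamma+1)^n-(4\Gamma-1)^n\le2n(5\Gamma)^{n-1}=K/(8\pi).$$

This contradicts the definition of $J$. $\square$

The proof indicates what a bad example must look like. The set $\{g\neq0\}$ has to contain a spiral staircase with about $\Gamma^{n}$ floors. Metric regularity forces such a staircase to appear near every zero, and on a long range of scales.

## 3 From approximate to exact metric regularity

In this section and the next, lengths, distances and balls in the domain refer to the maximum norm, unless stated otherwise.

**Lemma 3.1.** *There are an absolute constant $C$ and a function $\omega:(0,\infty)\times\mathbb R^2\to[-1,1]$ such that:*

*(a) $\omega$ is Lipschitz near each point $(s,z)$ with constant $C/s$;*

*(b) for every $(s,z)$ and $y\in[-1,1]$ there is $z'$ with $\omega(s,z')=y$ and $\|z'-z\|\le Cs\,|y-\omega(s,z)|$.*

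*Proof.* For $b,\xi,\xi'\in[0,1]$ put

$$h_b(\xi,\xi')=\frac{\alpha}{\alpha+\beta},\qquad\alpha=\xi+(\xi'-b)_+,\qquad\beta=1-\xi+(1-\xi'-b)_+.$$

Then $1\le\alpha+\beta\le2$, $h_1=\xi$ and $h_0=(\xi+\xi')/2$.

Raising $\xi$ increases $h_b$ at a rate of at least $1/2$. Once $\xi=1$, raising $\xi'$ increases $h_b$ at a rate of at least $1/4$, until $h_b=1$. Since $h_b(1-\xi,1-\xi')=1-h_b(\xi,\xi')$, the function can be decreased to $0$ in the same way.

For $z=(z_0,z_1)$ and $k\in\mathbb Z$, let $\xi_k=\operatorname{dist}(2^{-k}z_{k\bmod2},2\mathbb Z)$. For $s=2^k(1+\tau)$ with $\tau\in[0,1]$, define

$$\frac{1+\omega(s,z)}2=\begin{cases}h_{1-2\tau}(\xi_k,\xi_{k+1}),&\tau\le1/2,\\ h_{2\tau-1}(\xi_{k+1},\xi_k),&\tau\ge1/2.\end{cases}$$

The formulas agree where they overlap, and (a) follows. The numbers $\xi_k$ and $\xi_{k+1}$ can be changed independently within $[0,1]$, by moving $z$ at most $2s$ times as far. This gives (b). $\square$

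Let $f_0:\mathbb R^D\to\mathbb C$ be continuous, let $U=\{f_0\ne0\}$, and let $M>0$. For a rectifiable path $\gamma$ in $U$, take a continuous branch of $\log f_0$ along $\gamma$. Denote its total increment by $\Delta\gamma$, and put

$$\operatorname{cost}\gamma=\int_\gamma\frac{ds}{M|f_0|}+\operatorname{diam}\big(\log f_0(\gamma)\big).$$

The cost is subadditive under concatenation, and $|\Delta\gamma|\le\operatorname{cost}\gamma$.

**Proposition 3.1.** *Let $A\ge10$ and $\rho_*>0$. Suppose that:*

*(i) $f_0$ is Lipschitz with constant $L_0\ge1/M$, and $f_0(0)=0$;*

*(ii) $U$ is dense;*

*(iii) for every $X\in U$ with $|f_0(X)|\le\rho_*$ and every unit vector $u\in\mathbb C$, some path $\gamma$ in $U$ starting at $X$ has $\operatorname{cost}\gamma\le A$ and $\langle u,\Delta\gamma\rangle\ge1$.*

*Then there is a continuous $\zeta:U\times\mathbb R^4\to\mathbb C$ with $|\zeta|\le C$ such that*

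$$g(X,z)=f_0(X)e^{\zeta(X,z)}\qquad(g(X,z)=0\text{ for }X\notin U)$$

*is Lipschitz with constant $CL_0$ and metrically regular around the origin with constant $CM$. The constant $C$ depends only on $A$.*

*Proof.* In this proof, $C$ denotes constants that depend only on $A$.

*Step 1: the allowed corrections.* Put $T=A^2$. For $X\in U$ and $\zeta\in\mathbb C$ let

$$J(X,\zeta)=\inf_\gamma\Big\{|\zeta-\Delta\gamma|+\frac{(\operatorname{cost}\gamma)^2}{2T}\Big\},\qquad H(X)=\{\zeta:J(X,\zeta)\le5T\},$$

where $\gamma$ ranges over the paths in $U$ that start at $X$.

A path of cost greater than $2T$ does worse than the constant path. The remaining paths have bounded length and stay in a compact subset of $U$. So the infimum is attained, by the Arzelà–Ascoli theorem and the lower semicontinuity of the cost.

It follows that $H(X)$ is closed and is the union of the discs

$$D_\gamma=\mathrm B\big(\Delta\gamma,\,5T-(\operatorname{cost}\gamma)^2/(2T)\big),\qquad\operatorname{cost}\gamma\le2T.$$

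Each disc satisfies $\mathrm B(0,T)\subseteq D_\gamma\subseteq\mathrm B(0,7T)$. The gauge $\pi_X$ of $H(X)$ is the infimum of the gauges of these discs. Thus $\pi_X$ is $(1/T)$-Lipschitz, $\pi_X(\zeta)\ge|\zeta|/(7T)$, and $H(X)=\{\pi_X\le1\}$. Therefore the radial mapping

$$P_X(w)=w\,\|w\|/\pi_X(w),\qquad P_X(0)=0,$$

takes $[-1,1]^2$ onto $H(X)$, and both $P_X$ and $P_X^{-1}$ are $C$-Lipschitz on the plane.

Now let $\epsilon=L_0\|X'-X\|/|f_0(X)|\le1/2$. The segment between $X$ and $X'$ has increment at most $2\epsilon$ in absolute value, and cost at most $4\epsilon$. Placing it in front of a path of cost at most $2T$ raises the expression in braces by at most $11\epsilon$.

If $\zeta\in(1-\epsilon)D_\gamma$, then $\mathrm B(\zeta,\epsilon T)\subseteq D_\gamma$. Hence $J(X',\zeta)\le5T-\epsilon T+11\epsilon\le5T$. This proves $(1-\epsilon)H(X)\subseteq H(X')$, and the same holds with $X$ and $X'$ exchanged. Consequently,

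$$|P_X(w)-P_{X'}(w)|\le C\epsilon|w|,\qquad|P_X^{-1}(\zeta)-P_{X'}^{-1}(\zeta)|\le C\epsilon|\zeta|.\tag{1}$$

*Step 2: the mapping.* For $z=(z^1,z^2)\in\mathbb R^2\times\mathbb R^2$ and $s=|f_0(X)|/L_0$, put

$$w(X,z)=\big(\omega(s,z^1),\omega(s,z^2)\big),\qquad\zeta(X,z)=P_X(w(X,z)).$$

By Lemma 3.1(a) and (1), $w$ and $\zeta$ have local Lipschitz constant at most $CL_0/|f_0(X)|$. Also $|\zeta|\le7T$. So $g$ is continuous, and it is locally $CL_0$-Lipschitz where it does not vanish. Hence it is $CL_0$-Lipschitz everywhere.

*Step 3: openness off the zero set.* Fix $(X,z)$ with $0<|f_0(X)|\le e^{-2T}\rho_*$, and write $\zeta=\zeta(X,z)$. The claim is that for every small $\eta\in\mathbb C$ there is $X'$ with

$$\|X'-X\|\le CM|f_0(X)||\eta|,\qquad\zeta':=\zeta+\eta-\log\frac{f_0(X')}{f_0(X)}\in H(X').\tag{2}$$

If $J(X,\zeta)<5T$, take $X'=X$.

Otherwise let $\gamma$ be a minimizing path, of cost $b\le2T$. Then $a:=|\zeta-\Delta\gamma|\ge3T$. Append to $\gamma$ a path $\gamma_1$ given by (iii) for $u=(\zeta-\Delta\gamma)/a$. One has

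$$|\zeta-\Delta\gamma-\Delta\gamma_1|\le\sqrt{a^2-2a+A^2}\le a-\tfrac56.$$

By minimality, $5/6\le(2bA+A^2)/(2T)$, that is, $b\ge A/3$. In particular, $\gamma$ has positive length.

Remove from $\gamma$ the initial piece on which $\int ds/(M|f_0|)$ equals $\sigma:=4A|\eta|$. Let $X'$ be the new starting point. The cost drops by at least $\sigma$. So, for small $\eta$,

$$J(X',\zeta')\le5T+|\eta|-\frac{2b\sigma-\sigma^2}{2T}\le5T,$$

and $\|X'-X\|\le2M|f_0(X)|\sigma$. This proves (2).

By (1), (2) and $ML_0\ge1$, the point $w'=P_{X'}^{-1}(\zeta')\in[-1,1]^2$ is within $CML_0|\eta|$ of $w(X',z)$. Lemma 3.1(b) gives $z'$ with $w(X',z')=w'$ and $\|z'-z\|\le CM|f_0(X)||\eta|$. Then $g(X',z')=g(X,z)e^\eta$.

Thus there are $\kappa=CM$ and $\rho_1>0$ with the following property. If $0<|g(Y)|<\rho_1$, then every $y$ close enough to $g(Y)$ has a preimage within $\kappa|y-g(Y)|$ of $Y$.

*Step 4: regularity.* Let $|g(Y)|<\rho_1$ and $|y|<\rho_1$. Suppose first that the segment $[g(Y),y]$ avoids $0$. Consider the set of $s\in[0,1]$ for which $(1-s)g(Y)+sy$ has a preimage within $\kappa s|y-g(Y)|$ of $Y$. It is closed by compactness, and by Step 3 its maximum is $1$. Hence

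$$\operatorname{dist}(Y,g^{-1}(y))\le\kappa|y-g(Y)|.$$

By (ii), every other pair $(Y,y)$ is a limit of pairs of this kind. The inequality passes to the limit, again by compactness. $\square$

## 4 The lower bound

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every $n\ge11$ and $\Gamma\ge1$ there is an admissible system with $P=\mathbb R$, $\bar p=0$, $\bar x=0$, $\ell=1$ and $L\kappa\le\Gamma$, whose base is Lipschitz on $\mathbb R\times\mathbb R^n$, such that*

$$\operatorname{liplsc}G(0,0)\ge\Big(\frac{c\,\Gamma}{n^3}\Big)^{n-10}\kappa.$$

*In particular, $K_n(\Gamma)\ge(c\Gamma/n^3)^{n-10}$.*

The plan is as follows. There are $N$ lakes, labelled by cyclically ordered colours. Each is made of thin tubes of all sizes, and only lakes of nearby colours may overlap. The depth of the lakes gives $|f_0|$, and their colour gives the argument of $f_0$.

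One can pass from colour to colour indefinitely, which is what regularity needs. However, each colour is barred from a slit that moves with the colour. The slits give the argument of $f_0$ a continuous branch outside very shallow water. A very small perturbation can then remove all zeros from a large ball.

Throughout the section,

$$m=n-8,\qquad\lambda=10^4,\qquad r_k=\lambda^{-k}\ \ (k\ge0),\qquad\delta=\lambda^{-3}/q,$$

where $q>\lambda$ is a prime. Let $N$ be the largest multiple of $m$ that does not exceed $q^{m-2}/(6m^3)$. Since $q^{m-2}\ge120m^4$, one has

$$N\ge20m,\qquad N\ge q^{m-2}/(12m^3).$$

The letter $C$ now denotes absolute constants.

### 4.1 Colours, grids and slits

A *colour* is an element of $\mathbb Z/N\mathbb Z$, and $|j-j'|$ is the cyclic distance. Two colours are *compatible* if $|j-j'|<m$.

**Lemma 4.1.** *There are vectors $v_j\in\{0,\frac1q,\dots,\frac{q-1}q\}^m$, one for each colour, with two properties. The vectors $v_j$ and $v_{j+1}$ differ in at most one coordinate. Vectors of incompatible colours differ in at least three coordinates.*

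*Proof.* Choose $s_i\in\{0,\frac1q,\dots,\frac{q-1}q\}$, for $i\in\mathbb Z/N\mathbb Z$, uniformly and independently. For $i=j,\dots,j+m-1$, place $s_i$ in the coordinate of $v_j$ whose number is congruent to $i$ modulo $m$. The first property then holds.

For incompatible $j$ and $j'$, the vectors $v_j$ and $v_{j'}$ are independent. They differ in at most two coordinates with probability at most $\frac{m^2}2q^{2-m}$. Each such event shares variables with fewer than $4mN$ others. Since $2em^3Nq^{2-m}\le1$, Lemma 1.2 applies. $\square$

Let $Z_{k,j}=v_j+r_k\mathbb Z^m$, so that $Z_{k,j}\subseteq Z_{k+1,j}$. Let $\Lambda_{k,j}$ be the grid formed by all lines through points of $Z_{k,j}$ that are parallel to a coordinate axis. Its vertices are the points of $Z_{k,j}$, and its edges are the segments of length $r_k$ between neighbouring vertices. One has

$$\operatorname{dist}(\Lambda_{k,j},\Lambda_{k,j'})\ge r_k/q\quad\text{for incompatible }j,j'.\tag{3}$$

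Indeed, given a point of each grid, there is a coordinate in which both take lattice values and in which $v_j$ and $v_{j'}$ differ. The difference in that coordinate lies in $r_k(a\lambda^k/q+\mathbb Z)$ for an integer $a$ not divisible by $q$.

The slits are described by the numbers $\sigma_i=N^{-i}$, $i\ge1$, and the functions

$$W_j(x)=\inf_{i\ge1}\Big[\operatorname{dist}\big(x_1,\sigma_i(\tfrac jN+\mathbb Z)\big)+\frac{8m\sigma_i}N+(|x_2|-\sigma_i)_+\Big],\qquad x\in\mathbb R^m.$$

Each $W_j$ is $2$-Lipschitz. Inspecting the brackets gives

$$W_j(0)=0,\qquad W_j(x)\ge|x_2|/N,\qquad W_{j'}\ge W_j/2\ \text{ if }|j-j'|\le4m.\tag{4}$$

**Lemma 4.2.** *Let $x\in\mathbb R^m$ and $R>0$. There is a path from $x$ along which $W_j\ge\min\{W_j(x),R\}$ and at whose end $W_j\ge R$. It consists of a move of length $5R$ in $x_2$, followed by a move of length $0$ or $R$ in $x_1$.*

*Proof.* Increase $|x_2|$ by $5R$. No bracket decreases, and those with $\sigma_i\le4R$ become at least $R$, whatever $x_1$ is. Those with $\sigma_i\ge NR$ are always at least $R$.

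At most one index $i$ remains. If $x_1$ is at distance less than $R$ from $\sigma_i(j/N+\mathbb Z)$, move it by $R$ away from the nearest point of this set. Since $2R<\sigma_i/2$, the distance increases throughout the move. $\square$

### 4.2 The lakes

The variables are $X=(x,t)$, with $x\in\mathbb R^m$ and $t=(t^0,t^1)\in\mathbb R^2\times\mathbb R^2$. Levels of parity $a$ use the *plane* $t^a$, through the functions

$$\tau_k(t)=\operatorname{dist}(t^{k\bmod2},r_k\mathbb Z^2).$$

A *cell* of level $k$ and colour $j$ is a triple $\nu=(k,j,S)$, where $S$ is a vertex or an edge of $\Lambda_{k,j}$ on which $W_j\ge r_k$.

To each cell a *tube* $V_\nu$ is attached, by induction on the level. Let $O_\nu$ be the set of those $t'$ for which some point $(x',t')$ lies in a tube of level less than $k$ and one of the following holds:

- the level of that tube has the parity of $k$, and $\operatorname{dist}(x',S)\le r_k$;
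- the colour of that tube is incompatible with $j$, and $\operatorname{dist}(x',S)\le\delta r_k$.

Then put

$$b_\nu(t)=\min\{r_k,\ \operatorname{dist}(t,O_\nu)-r_k\},$$

$$e_\nu(x,t)=\delta\,b_\nu(t)-\operatorname{dist}(x,S)-\tau_k(t),\qquad V_\nu=\{e_\nu>0\}.$$

The function $e_\nu$ is $3$-Lipschitz and at most $\delta r_k$. At every point $(x,t)\in V_\nu$,

$$\operatorname{dist}(x,S)<\delta r_k,\qquad\tau_k(t)<\delta r_k,\qquad\operatorname{dist}(t,O_\nu)>r_k,\qquad W_j(x)\ge0.9\,r_k.\tag{5}$$

**Lemma 4.3.** *The tubes have the following properties.*

*(a) Tubes of levels $k'<k$ of equal parity are at distance at least $r_k/2$.*

*(b) If $v\in\Lambda_{k,j}$, then no tube of level $k$ and colour incompatible with $j$ contains a point $(x,t)$ with $\|x-v\|\le\delta r_k$.*

*(c) If $(x,t)$ and $(x,t')$ lie in tubes of incompatible colours and of levels $k$ and $k'$, then $\|t-t'\|>\min\{r_k,r_{k'}\}$. In particular, such tubes are disjoint.*

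*(d) Let $\nu=(k,j,S)$ and $x\in S$. Then $b_\nu(t)=r_k$ provided that, among the tubes of level less than $k$,*

- *none of the parity of $k$ meets $\mathrm B((x,t),2r_k)$, and*
- *none of colour incompatible with $j$ meets this ball at a point $(x',t')$ with $\operatorname{dist}(x',S)\le\delta r_k$.*

*Proof.* (a) Let $(x,t)\in V_\nu$ with $\nu=(k,j,S)$, and let $(x',t')$ lie in the other tube. If $\|x-x'\|\le r_k/2$, then $t'\in O_\nu$. Hence $\|t-t'\|>r_k$ by (5).

(b) This follows from (3), (5) and $2\delta<1/q$.

(c) By (b) the levels differ, say $k'<k$. Then $t'\in O_\nu$, where $\nu$ is the cell of level $k$, and (5) applies.

(d) Points within $r_k$ of $S$ are within $2r_k$ of $x$. The assumptions therefore give $\operatorname{dist}(t,O_\nu)\ge2r_k$. $\square$

Say that $\nu=(k,j,S)$ *carries* the point $(x,t)$ if $x\in S$, $\tau_k(t)=0$ and $b_\nu(t)=r_k$. In that case $e_\nu(x,t)=\delta r_k$.

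Define

$$\psi_j=\sup\{(e_\nu)_+:\nu\text{ has colour }j\},\qquad\rho=\delta^{-1}\max_j\psi_j,\qquad U=\{\rho>0\}.$$

A positive supremum is attained, because only finitely many cells come close to it.

At a point of $U$, the colours with $\psi_j>0$ are pairwise compatible. Represent them by integers in an interval of length less than $m$, and put

$$\vartheta=\frac{\sum_jj\,\psi_j}{\sum_j\psi_j}\in\mathbb R/N\mathbb Z,\qquad f_0=\rho\,e^{2\pi\mathrm i\vartheta/m}.$$

This is well defined since $m$ divides $N$. Put $f_0=0$ off $U$. The function $\vartheta$ is continuous on $U$, and $|\vartheta-j|<m$ in every tube of colour $j$.

**Lemma 4.4.** *The mapping $f_0$ is Lipschitz with constant $L_0=80m/\delta$, one has $f_0(0)=0$, and $U$ is dense. Moreover, for $i\ge1$ and $(x,t)\in U$,*

$$|x_2|\le\sigma_i\ \text{ and }\ \vartheta(x,t)\equiv Nx_1/\sigma_i\pmod N\quad\Longrightarrow\quad\rho(x,t)\le10m\sigma_i/N.\tag{6}$$

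*Proof.* Near a point of $U$, fewer than $2m$ colours occur, all within $2m$ of $\vartheta$. Along a segment, $\dot\vartheta=\sum(j-\vartheta)\dot\psi_j/\sum\psi_j$ almost everywhere. So the local Lipschitz constant of $\vartheta$ is at most $12m^2/(\delta\rho)$. That of $f_0$ is then at most $(3+24\pi m)/\delta\le L_0$. Since $f_0$ is continuous, the bound holds globally.

Let $(x,t)\in U$, and let $j$ be the colour of a cell with $e_\nu(x,t)=\delta\rho(x,t)$. By (5), $\rho(x,t)\le W_j(x)/0.9$. Together with $W_j(0)=0$, this gives $0\notin U$. Under the assumptions of (6), the $i$-th bracket in $W_j(x)$ is at most $9m\sigma_i/N$. This gives (6).

Finally, suppose that an open ball misses $U$. One may assume that $x_2\ne0$ at its centre. For large $k$, choose $v\in Z_{k,0}$ and $t\in r_k\mathbb Z^4$ with $(v,t)$ near the centre. By (4), $(k,0,\{v\})$ is a cell. By Lemma 4.3(d) it carries $(v,t)$, which is a contradiction. $\square$

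### 4.3 Paths in the lakes

**Proposition 4.1.** *The mapping $f_0$ satisfies hypothesis (iii) of Proposition 3.1 with $M=m$, $\rho_*=1/3$ and an absolute constant $A$.*

*Proof.* Fix $\hat X=(\hat x,\hat t)\in U$ with $\hat\rho=\rho(\hat X)\le1/3$. Choose a cell $\nu=(h,j,S)$ with $e_\nu(\hat X)=\delta\hat\rho$. Then $r_h\ge\hat\rho$.

Define $l$ by $3\hat\rho\le r_l<3\lambda\hat\rho$. Let $k\in\{l+2,l+3\}$ have the parity opposite to that of $h$, and put $r=r_k$. Then

$$h\le l+1\le k-1,\qquad\lambda^{-3}r_l\le r<3\hat\rho/\lambda.$$

A path from $\hat X$ will be constructed with the following properties.

- Its length is at most $Cmr_l$.
- Along it, $r_{k+1}\le\rho\le r_l$, and a continuous lift of $\vartheta$ varies in an interval of length at most $7m$.
- At its end $\rho\le r$ or $\rho=r_l$, as one chooses.
- The lift of $\vartheta$ has increased or decreased by at least $m$, as one chooses.

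Such a path has cost bounded by an absolute constant. The real and imaginary parts of $\Delta\gamma$ have absolute value at least $1$, and their signs can be prescribed. So $\langle u,\Delta\gamma\rangle\ge1$ can be achieved for every unit vector $u$.

*Preparation.* All points considered lie in $\mathcal B=\mathrm B(\hat X,100r_l)$. Call the levels less than $l$ *coarse*. Cells of the other levels have $e_\mu\le\delta r_l$, so the bound $\rho\le r_l$ needs checking only for coarse levels.

By Lemma 4.3(a), for each parity $a$ there is at most one coarse level $k_a$ whose tubes meet $\mathcal B$. If it exists, write

$$E_a=\sup\{e_\mu:\mu\text{ has level }k_a\}=\Phi_a-\tau_{k_a}.$$

The function $\Phi_a$ is $1$-Lipschitz in $x$ and $\delta$-Lipschitz in $t$. By (5),

$$\tau_{k_a}(\hat t)+100r_l\le\delta r_{k_a}+200r_l<r_{k_a}/2.$$

Choose a coordinate of $t^a$ that realizes the distance $\tau_{k_a}(\hat t)$, and orient it away from the nearest lattice point. Call it the *escape coordinate* of the plane $a$, and let $s_a$ be its displacement from the initial value. If $k_a$ does not exist, choose the coordinate and its orientation arbitrarily and disregard $E_a$.

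On $\mathcal B$ one has $\tau_{k_a}(t)\ge\tau_{k_a}(\hat t)+s_a$. Equality holds if $s_a\ge0$ and the other coordinate of $t^a$ has not moved. Since $E_a(\hat X)\le\delta\hat\rho$, it follows that

$$E_a(x,t)\le\delta\big(\hat\rho+\|t-\hat t\|\big)+\|x-\hat x\|-s_a\le r+\|x-\hat x\|-s_a.\tag{7}$$

Call the plane $a$ *clear* at $(x,t)$ if

$$s_a\ge\|x-\hat x\|+10r\qquad\text{and}\qquad\operatorname{dist}(t^a,r_{k-1}\mathbb Z^2)\ge10r.$$

In that case no tube of parity $a$ and level less than $k$ meets $\mathrm B((x,t),2r)$. For coarse levels this follows from (7). The tubes of levels $l,\dots,k-1$ are excluded because on them the relevant plane is within $\delta r_l\le r$ of $r_{k-1}\mathbb Z^2$.

To *prepare* a plane means to make two moves. First, advance its escape coordinate until the displacement is in $[11r,40r]$ and the coordinate is a multiple of $r$ at distance at least $10r$ from $r_{k-1}\mathbb Z$. This is possible since at most $19$ of $29$ consecutive multiples of $r$ are forbidden. Second, move the other coordinate by at most $r$ into $r\mathbb Z$. A prepared plane is clear whenever $\|x-\hat x\|\le r$.

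From now on, $a$ is the parity of $h$ and $a'$ is that of $k$.

*Step 1: prepare the plane $a'$.* Here $x$ and $t^a$ are fixed, and $\|t-\hat t\|\le40r$. So $e_\nu\ge\delta(\hat\rho-40r)$. By (7), the coarse cells have values at most $\delta(\hat\rho+40r)$. The bounds on $\rho$ therefore hold. Afterwards $\tau_k=0$.

*Step 2: move $x$ to a vertex.* The set $S$ is a box whose vertices lie in $Z_{h,j}\subseteq Z_{k,j}$. Rounding each coordinate of $\hat x$ towards $S$ gives $v\in Z_{k,j}$ with

$$\|v-\hat x\|\le r,\qquad\operatorname{dist}(v,S)\le\operatorname{dist}(\hat x,S).$$

Move $x$ along $[\hat x,v]$. By convexity, $\operatorname{dist}(x,S)\le\operatorname{dist}(\hat x,S)$ throughout. The plane $a'$ stays clear. There are two cases.

If $h\ge l$, keep $t$ fixed. Then $e_\nu$ stays at least $\delta(\hat\rho-40r)$. By Lemma 4.3(a), the coarse tubes of parity $a$ are at distance at least $r_h/2>40r$ from $\hat X$, so they are not met.

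If $h<l$, then $k_a=h$. While $x$ moves, set

$$s_a=\Phi_a(x,\hat t)-\Phi_a(\hat x,\hat t).$$

This number is at most $r$. It is nonnegative because $\nu$ attains $E_a(\hat X)$ and $\operatorname{dist}(x,S)\le\operatorname{dist}(\hat x,S)$. With this choice,

$$E_a(x,t)=\delta\hat\rho+\Phi_a(x,t)-\Phi_a(x,\hat t),$$

which differs from $\delta\hat\rho$ by at most $40\delta r$. So the path stays in tubes of level $h$, and the bounds on $\rho$ hold. By Lemma 4.3(b), the colours of these tubes are compatible with $j$.

*Step 3: prepare the plane $a$.* By (5), $W_j(v)\ge0.9\hat\rho-2r\ge r$. So $\mu=(k,j,\{v\})$ and $\mu'=(k+1,j,\{v\})$ are cells.

The cell $\mu$ carries the path during this step, by Lemma 4.3(d). The first condition there holds since the plane $a'$ is clear. For the second, note that $e_\nu(v,\hat t)\ge\delta\hat\rho>\delta r$. Hence $\mathrm B(v,\delta r)\times\{\hat t\}\subseteq V_\nu$. By Lemma 4.3(c), a point $(x',t')$ of an incompatible tube of level less than $k$ with $\|x'-v\|\le\delta r$ has $\|t'-\hat t\|>r_{k-1}=\lambda r$. The path, on the other hand, has $\|t-\hat t\|\le40r$.

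The bound $\rho\le r_l$ persists. If $h\ge l$, the coarse tubes of parity $a$ are still out of reach. If $h<l$, then $E_a\le\delta(\hat\rho+40r)$, because $s_a$ has only increased since Step 2.

Now both planes are clear, and $t\in r\mathbb Z^4$.

*Step 4: move away from the coarse tubes.* While both planes are clear and $x=v$, Lemma 4.3(b) and (d) give $b_\mu=r$ and $b_{\mu'}=r_{k+1}$. Thus either plane can be moved while the other stays in $r\mathbb Z^2$. The path is then carried by $\mu$ or by $\mu'$.

Treat the two planes in turn. First move the coordinate that is not the escape coordinate to the nearest point of $r_{k-1}(\mathbb Z+\frac12)\subseteq r\mathbb Z$. Then advance the escape coordinate to a multiple of $r$ with displacement in $[70r_l,71r_l]$. Both planes stay clear throughout.

Afterwards they are clear at $(x,t)$ whenever $\|x-\hat x\|\le60r_l$. For such $x$, every cell of level $k$ whose vertex or edge contains $x$ carries $(x,t)$, and $\rho(x,t)=r$ if there is such a cell.

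*Step 5: leave the slits and change colour.* Keep $t$ fixed. Follow the path of Lemma 4.2 from $v$, with $R=10r_l$. It consists of whole edges of $\Lambda_{k,j}$ on which $W_j\ge r$, so these edges are cells. It ends at a vertex $v'$ with $\|v'-\hat x\|\le51r_l$ and $W_j(v')\ge10r_l$. By (4),

$$W_{j'}\ge3r_l\ \text{ on }\mathrm B(v',2r_l)\quad\text{whenever }|j'-j|\le4m.\tag{8}$$

Let $w_{j'}$ be the point of $Z_{k,j'}$ in the cube $v'+[0,r)^m$, so that $w_j=v'$. By Lemma 4.1, the segment $[w_{j'},w_{j'+1}]$ lies in both $\Lambda_{k,j'}$ and $\Lambda_{k,j'+1}$. Follow $3m$ such segments, in the chosen direction, up to the colour $j^*=j\pm3m$. By (8), the edges involved are cells.

At the end $\rho=r$. If the outcome $\rho\le r$ was chosen, stop here.

*Step 6: climb.* Go along $\Lambda_{k,j^*}$, one coordinate at a time, to a nearest point $w\in Z_{l,j^*}$. Then $\|w-v'\|\le r_l$, and by (8) the edges used are cells.

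Next move $t^{l\bmod2}$ along a segment to a nearest point of $r_l\mathbb Z^2$. During this move $s_0,s_1\ge69r_l$ and $\|w-\hat x\|\le52r_l$. So, by (7), no coarse tube comes within $2r_l$ of the path.

Let $k^*\in\{k,k+1\}$ have the parity opposite to that of $l$. The cell $(k^*,j^*,\{w\})$ carries the path, by Lemma 4.3(d). Indeed, its plane does not move and stays clear. Incompatible tubes of levels $l,\dots,k^*-1$ are excluded by Lemma 4.3(b), since $w$ belongs to the grids of colour $j^*$ at all these levels.

At the end, $(l,j^*,\{w\})$ is a cell by (8), and it carries the final point by Lemma 4.3(d). Hence $\rho=r_l$ there.

*Conclusion.* The total length is at most $Cmr_l$. At every moment $\vartheta$ is within $2m$ of the colour in use, and that colour moves by unit steps from $j$ to $j^*$. At the two ends $\vartheta$ is within $m$ of $j$ and of $j^*$, respectively. Since $N\ge20m$, the continuous lift of $\vartheta$ has the required properties. $\square$

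### 4.4 Proof of Theorem 4.1

By Lemma 4.4 and Proposition 4.1, Proposition 3.1 applies to $f_0$. It gives a mapping $g=f_0e^\zeta$ on $\mathbb R^{m+8}=\mathbb R^n$ with $g(0)=0$ and $|\zeta|\le C$. In the Euclidean norm, $g$ has Lipschitz constant $L=Cmq$ and regularity constant $\kappa=Cm\sqrt n$. Thus

$$L\kappa\le C_1n^3q$$

for an absolute constant $C_1$.

*Removing the zeros.* Let $Q_i=[-\sigma_i,\sigma_i]^n$ and $\varepsilon_i=C_2m\sigma_i/N$. The absolute constant $C_2$ is chosen so that $|g|\ge\varepsilon_i/2$ implies $\rho>10m\sigma_i/N$.

By (6), on $Q_i\cap\{|g|\ge\varepsilon_i/2\}$ the function $\vartheta-Nx_1/\sigma_i$ omits the class of $0$. It therefore has a continuous representative $\tilde\vartheta$ with values in $(0,N)$. Consequently,

$$\theta=\frac{2\pi}m\Big(\tilde\vartheta+\frac{Nx_1}{\sigma_i}\Big)+\operatorname{Im}\zeta$$

is a continuous argument of $g$ on that set, and it is bounded independently of $i$.

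Two points of $A_i=Q_i\cap\{|g|\ge\varepsilon_i\}$ at Euclidean distance at most $\varepsilon_i/(2L)$ are joined by a segment on which $|g|\ge\varepsilon_i/2$. Hence $\theta$ is Lipschitz on $A_i$ with constant $C'/\varepsilon_i$, where $C'$ does not depend on $i$. Extend $\theta$ from $A_i$ to $Q_i$ with the same Lipschitz constant, and put

$$g_i=\max\{|g|,\varepsilon_i\}\,e^{\mathrm i\theta}\quad\text{on }Q_i.$$

This mapping has no zero. The difference $g_i-g$ vanishes on $A_i$ and equals $\varepsilon_ie^{\mathrm i\theta}-g$ elsewhere. So it is bounded by $p_i:=2\varepsilon_i$, and its Lipschitz constant is bounded independently of $i$. Let $u_i$ be its composition with the projection of $\mathbb R^n$ onto $Q_i$.

*The system.* Let $\chi_i(p)=(1-2|p-p_i|/p_i)_+$. These functions have disjoint supports. Define

$$f(p,Y)=g(Y)+\sum_{i\ge1}\chi_i(p)\,u_i(Y),\qquad(p,Y)\in\mathbb R\times\mathbb R^n.$$

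The base $f$ is Lipschitz, and $f(0,\cdot)=g$. Since $\chi_i(p)p_i\le|p|$, the system is admissible with $\ell=1$.

On $Q_i$ one has $f(p_i,\cdot)=g_i$. So $G(p_i)$ misses $Q_i$, and

$$\frac{\operatorname{liplsc}G(0,0)}\kappa\ge\frac{\sigma_i}{\kappa p_i}=\frac N{2C_2m\kappa}\ge\frac{q^{n-10}}{Cn^6}.$$

*Choice of $q$.* If $\Gamma\ge4\lambda C_1n^3$, Bertrand's postulate gives a prime $q>\lambda$ with

$$\frac\Gamma{2C_1n^3}\le q\le\frac\Gamma{C_1n^3}.$$

For $n\ge11$ one has $Cn^6\le C_3^{\,n-10}$, with an absolute constant $C_3$. The theorem follows for every $c\le1/(2C_1C_3)$.

If $\Gamma<4\lambda C_1n^3$ and $c\le1/(4\lambda C_1)$, the asserted factor is at most $1$. The affine system of Remark 1.1(iii) then suffices. $\square$

**Corollary 4.1.** *For each fixed $n\ge11$,*

$$n-10\le\liminf_{\Gamma\to\infty}\frac{\log K_n(\Gamma)}{\log\Gamma}\le\limsup_{\Gamma\to\infty}\frac{\log K_n(\Gamma)}{\log\Gamma}\le n-1.$$

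*Moreover, there is $c'>0$ such that $\sup_nK_n(\Gamma)\ge\exp(c'\Gamma^{1/3})$ for all large $\Gamma$.*

*Proof.* The first assertion combines Theorems 2.1 and 4.1. For the second, take $n=\lfloor(c\Gamma/e)^{1/3}\rfloor$ in Theorem 4.1. $\square$

**Remark 4.1.** As in Definition 1.1, the constant $L$ in Theorem 4.1 refers to $f(0,\cdot)$ only. The joint Lipschitz constant of $f$ is finite, but it is not claimed to be comparable with $L$.

## 5 Applications to parametric constrained optimization

Consider the family of problems

$$\min_{x\in\mathbb R^n}\varphi(x)\quad\text{subject to}\quad h(p,x)=0,\tag{$\mathcal P_p$}$$

where $h$ takes values in $\mathbb R^2$. Let $\operatorname{val}(p)$ be the optimal value. It was observed in [12, Section 1.1] that calmness of the feasible region bounds local decreases of the optimal value, while Lipschitz lower semicontinuity bounds its increases. The preceding results show that the two bounds can have very different sizes.

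**Proposition 5.1.** *Let $\bar x$ be a global solution to $(\mathcal P_{\bar p})$. Suppose that:*

*(i) $\varphi$ is Lipschitz with constant $1$;*

*(ii) the system $h(p,x)=0$ is admissible at $(\bar p,\bar x)$ with constants $\ell,L,\kappa$, and $L\kappa\le\Gamma$.*

*Then $\varphi(x)\ge\operatorname{val}(\bar p)-\kappa\ell\,d(p,\bar p)$ for all feasible pairs $(p,x)$ near $(\bar p,\bar x)$, and*

$$\limsup_{p\to\bar p}\frac{\operatorname{val}(p)-\operatorname{val}(\bar p)}{d(p,\bar p)}\le K_n(\Gamma)\,\kappa\ell.$$

*The factor $K_n(\Gamma)$ cannot be replaced by a smaller one. In particular, for $n\ge11$ the upper limit can be at least $(c\Gamma/n^3)^{n-10}\kappa\ell$, with a convex objective and a jointly Lipschitz constraint mapping.*

*Proof.* Let $G$ be the feasible region mapping. One has

$$\varphi(x)\ge\operatorname{val}(\bar p)-\operatorname{dist}(x,G(\bar p)),$$

so the first inequality follows from Remark 1.1(ii).

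The second follows from

$$\operatorname{val}(p)-\operatorname{val}(\bar p)\le\operatorname{dist}(\bar x,G(p)).$$

This is an equality for $\varphi(x)=|x-\bar x|$. The remaining assertions then follow from the definition of $K_n(\Gamma)$ and from Theorem 4.1. $\square$
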